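\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\nT}{\widetilde{\mathcal T}}
\newcommand{\tA}{\mathcal A}
\newcommand{\tE}{\mathcal E}
\newcommand{\tR}{\mathcal R}
\newcommand{\tX}{\mathcal X}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\bM}{\mathbf M}
\newcommand{\sn}[1]{\lVert#1\rVert_\sigma}
\newcommand{\hn}[1]{\lVert#1\rVert_{\mathrm h}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Tr}{Tr}

\title{Tensor Decompositions under Arbitrary Noise\\
in Nearly Linear Time via Common Eigenvectors}
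\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much arbitrary noise can a tensor decomposition algorithm tolerate if it has little more
time than is needed to read its input? For symmetric, nearly orthogonally decomposable tensors
of order $k$ and dimension $d$, the two-mode HOSVD of Wang and Song tolerates noise of relative
spectral norm $d^{-(k-2)/2}$. For every fixed $k\ge5$, we give an algorithm that takes
$\widetilde O(d^k)$ operations per factor and tolerates
$d^{-\lfloor k/2\rfloor/2}/\log^{5/2}d$. Thus the exponent is asymptotically halved in nearly
linear time. It is within $1/4$ (odd $k$) or $1/2$ (even $k$) of the conjectured limit for all
polynomial-time methods. More generally, the noise only has to be polylogarithmically smaller
than the signal in a norm that contracts about half of the modes. The algorithm finds common
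eigenvectors of $O(\log d)$ random slices, which may be far from commuting.
\end{abstract}

\section{Introduction}

Moment methods for latent variable models and independent component analysis lead to the
following problem \cite{AGHKT}. One observes a symmetric tensor
\begin{equation}\label{eq:model}
\nT=\sum_{i=1}^r\lambda_iu_i^{\otimes k}+\tE,\qquad \sn{\tE}\le\varepsilon,
\end{equation}
where $u_1,\dots,u_r\in\bbR^d$ are orthonormal, the weights $\lambda_i$ are non-zero, and
$\sn{\cdot}$ is the tensor spectral norm. The task is to estimate all pairs $(u_i,\lambda_i)$.
The noise may depend on the factors in any way. We write $\lambda_{\min}=\min_i|\lambda_i|$ and
call $\lambda_{\min}/\varepsilon$ the signal-to-noise ratio (SNR).

Wang and Song \cite[Theorem 4.2]{WS} showed that an SNR of $c_0d^{(k-2)/2}$ suffices for their
two-mode HOSVD. It estimates $u_i$ within $2\varepsilon/|\lambda_i|+o(\varepsilon)$ and
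$\lambda_i$ within $2\varepsilon+o(\varepsilon)$, and it leaves a residual of spectral norm
$O(\varepsilon)$. Its stated cost is $O(d^k)$ per factor, with one nonconvex step treated by
local search. For $k=3$, the power method works at the same SNR \cite{WA}. Sum-of-squares
algorithms \cite{MSS} and their faster spectral versions for $k=4$ \cite{SS} allow noise whose
\emph{unfolding} has spectral norm comparable to the signal. Unfolding can inflate the norm by
$d^{(k-2)/2}$, so these bounds give the same exponent in model \eqref{eq:model}. That exponent
also appears in the approximation ratios for polynomial optimization on the sphere in
\cite{BGGLT,JWX}. If computation is disregarded, no power of $d$ is needed \cite{MHG17,AY}. For
Gaussian noise, the threshold for polynomial time is believed to be $d^{(k-2)/4}$
\cite{RM,HSS,KWB}.

Our subject is what can be done in \emph{nearly linear time} per factor. We know of no earlier
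algorithm of this speed with an SNR exponent below $(k-2)/2$ for arbitrary noise.
Theorem~\ref{thm:main} obtains all three conclusions of \cite[Theorem 4.2]{WS} with the exponent
$\lfloor k/2\rfloor/2$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
Exponent of $d$ in the SNR & general $k$ & $k=5$ & $k=6$ & $k=7$ & $k=9$\\
\midrule
Two-mode HOSVD \cite{WS} & $(k-2)/2$ & $1.5$ & $2$ & $2.5$ & $3.5$\\
This paper, nearly linear time & $\lfloor k/2\rfloor/2$ & $1$ & $1.5$ & $1.5$ & $2$\\
Conjectured limit of polynomial time & $(k-2)/4$ & $0.75$ & $1$ & $1.25$ & $1.75$\\
\bottomrule
\end{tabular}
\end{center}
The theorem allows every rank $r\le d$, places no restriction on the ratios of the weights, and
uses no optimization oracle. It also lowers the leading constant in both loss bounds from $2$ to
$1$, in agreement with the perturbation theory of \cite{AY}. The algorithm is randomized. For
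$k=3,4$ the two exponents coincide, and we claim no improvement.

The gain comes from a local view of the noise. We cut $\nT$ into square slices that act on
tensors of order $m\approx k/2$. The noise in these slices may have far larger norm than the
signal. However, it acts weakly on the \emph{product} vector $u_i^{\otimes m}$, which is
therefore close to a common eigenvector of all slices. Our main tool finds such a vector with
polylogarithmically many matrix--vector products.

Several ingredients are borrowed. Joint diagonalization of random slices appears in
\cite{KCL,HK}, where the matrices nearly commute. Capping the singular values of an unfolding
before a Gaussian contraction is from \cite{MSS,SS}. Our rounding step simulates phase
estimation \cite{Kit}. We apply spectral filters through ridge regression, as in \cite{FMMS},
and solve the regressions by randomized coordinate descent \cite{LL}. The analysis of power
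iteration and deflation follows the pattern of \cite{AGHKT,MHG15}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:common} relates factors to common
eigenvectors and shows how to find the latter. Section~\ref{sec:main} gives the decomposition
algorithm and its guarantees, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

The order $k\ge5$ is fixed, $d\ge2$, and $\varepsilon>0$. Put
\[
m=\lfloor (k-1)/2\rfloor\ge2,\qquad s=k-2m\in\{1,2\},\qquad D=d^m,\qquad L=\log(2d).
\]
The letter $C$ and the $O(\cdot)$ notation refer to constants that depend only on $k$, and
$\widetilde O$ also hides a fixed power of $L$. Running time counts operations on real numbers,
including drawing random variables.

We identify tensors with vectors and write $\|\cdot\|$ for the Euclidean (Frobenius) norm. For
unit vectors or for scalars, $\Loss(a,b)=\min(\|a-b\|,\|a+b\|)$. If $\tA$ is a symmetric tensor,
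then $\tA[x_1,\dots,x_j]$ is its contraction with $x_1,\dots,x_j$ along $j$ modes, abbreviated
$\tA[x^j]$ when all the vectors equal $x$. The spectral norm is
$\sn{\tA}=\max_{\|x\|=1}|\tA[x^k]|$. By Banach's theorem \cite{Ban}, it is also the maximum of
$|\tA[x_1,\dots,x_k]|$ over unit vectors. For matrices, $\sn{\cdot}$ is the operator norm.

\begin{defn}[Half-Contracted Norm]
For a symmetric tensor $\tA$ of order $k$, let
\[
\hn{\tA}=\max_{\|x_1\|=\dots=\|x_m\|=1}\|\tA[x_1,\dots,x_m]\|.
\]
\end{defn}

This norm is at most the spectral norm of the two-mode unfolding used in \cite{WS}. Moreover,
\begin{equation}\label{eq:norms}
\sn{\tA}\le\hn{\tA}\le d^{\lfloor k/2\rfloor/2}\sn{\tA},\qquad \|\tA\|\le\sqrt D\,\hn{\tA}.
\end{equation}
Indeed, $\tA[x_1,\dots,x_m]$ has $d^{k-m-1}=d^{\lfloor k/2\rfloor}$ fibers, each of norm at most
$\sn{\tA}$. The last inequality follows by letting the $x_l$ run over basis vectors.

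We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Matrix concentration} \cite{Tro12,Tro15}. If $N_a$ are symmetric $D\times D$
matrices with $\sum_aN_a^2\preceq4I$ and $g$ is standard Gaussian, then $A=\sum_ag_aN_a$
satisfies $\bbE\sn{A}\le2\sqrt{2\log2D}$ and $\Pr(\sn{A}\ge t)\le2De^{-t^2/8}$. The average of
$Q$ independent centered Hermitian $D\times D$ matrices of norm at most $R$ has norm above $t$
with probability at most $2De^{-Qt^2/(8R^2)}$.
\item[(F2)] \emph{Chevet's inequality and Gaussian concentration} \cite[Chapter 3]{LT}. Let $G$
be an $n\times p$ standard Gaussian matrix, and let $\Omega\subset\bbR^p$ lie in the centered
ball of radius $R\le1$. With probability at least $1-e^{-t^2/2}$,
\[
\sup_{y\in\Omega}\|Gy\|\le R\sqrt n+\bbE\sup_{y\in\Omega}|\ip{g,y}|+t.
\]
\item[(F3)] \emph{Power method.} Let $G\succeq0$ be non-zero with unit top eigenvector $v$, and
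let $z$ be a unit vector not orthogonal to $v$. By H\"older's inequality,
$w=G^\tau z/\|G^\tau z\|$ satisfies
\[
\ip{w,Gw}\ge\ip{z,G^{2\tau}z}^{1/(2\tau)}\ge|\ip{z,v}|^{1/\tau}\sn{G}.
\]
A uniformly random unit $z\in\bbC^D$ has $|\ip{z,v}|^2\ge1/(100D)$ with probability at least
$0.99$. For a $d\times d$ matrix we may try all basis vectors, and so reach any fixed relative
accuracy deterministically in time $O(d^3L)$.
\end{enumerate}

\section{Factors vs.\ Common Eigenvectors}\label{sec:common}

\subsection{Slices of a Symmetric Tensor}

Let $\tR$ be a symmetric tensor of order $k$. For $y\in\bbR^{d^s}$, its \emph{slice} $M(y)$ is
the symmetric $D\times D$ matrix defined by $\ip{w,M(y)w'}=\ip{\tR,y\otimes w\otimes w'}$. With
$e_a$ running over the standard basis of $\bbR^{d^s}$, set
\begin{equation}\label{eq:slices}
M_a=M(e_a),\qquad \bM w=\sum_ae_a\otimes M_aw,\qquad
\Sigma=(\bM^T\bM)^{1/2}=\Big(\sum_aM_a^2\Big)^{1/2}.
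\end{equation}
Thus $\bM$ is the $d^{m+s}\times d^m$ unfolding of $\tR$. Every vector in its range is a
symmetric tensor.

Take $\tR=\nT$ and $v=u_i^{\otimes m}$. Then
\begin{equation}\label{eq:eigen}
\bM v=\lambda_i\,u_i^{\otimes s}\otimes v+\tE[u_i^m].
\end{equation}
So $v$ is a common eigenvector of the $M_a$, up to a total error of $\hn{\tE}$. Conversely,
suppose $M_aw=y_aw$ for all $a$, with $y\ne0$. Then $y\otimes w=\bM w$ is symmetric, which
forces it to be a multiple of some $x^{\otimes(m+s)}$. Lemma~\ref{lem:extract} below is a
stable form of this observation.

\subsection{Finding a Common Eigenvector}

Let $A_1,\dots,A_n$ be any real symmetric $D\times D$ matrices with $\sn{A_t}\le B$, where
$B\ge1$, and let $0<\gamma<1$. For unit $w\in\bbC^D$, define
\[
\Phi(w)=\frac1n\sum_{t=1}^n\ip{w,A_tw}^2.
\]
We want a vector at which this quartic is almost as large as at any approximate common
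eigenvector. We will replace $\Phi$ by a quadratic form.

Let $J=\lceil128B^2/\gamma\rceil$, $\omega=e^{2\pi\mathrm i/J}$ and
$U_t=\exp(\mathrm iA_t/(2B))$. Represent $\alpha\in\mathbb Z_J^n$ by entries in
$\{0,\dots,J-1\}$, with addition modulo $J$, and put
\begin{gather*}
W_\alpha=U_n^{\alpha_n}\cdots U_1^{\alpha_1},\qquad
R_{t,\alpha}=U_tW_\alpha-W_{\alpha+e_t},\\
H_\alpha=\frac1n\sum_{t=1}^n\big(W_\alpha^*A_t^2W_\alpha-8B^2R_{t,\alpha}^*R_{t,\alpha}\big),
\qquad H=\bbE_\alpha H_\alpha,
\end{gather*}
where $\alpha$ is uniform. The negative term penalizes vectors on which the order of the $U_t$
matters. Although $H$ averages $J^n$ terms, it can be estimated from few of them, because
$-32B^2I\preceq H_\alpha\preceq B^2I$. For rounding we use the filters
\[
K_{t,l}=\frac1J\sum_{b=0}^{J-1}\omega^{-lb}U_t^b,\qquad l\in\mathbb Z_J.
\]
Parseval's identity gives $\sum_l\|K_{t,l}w\|^2=\|w\|^2$.

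\begin{algorithm}[ht]
\caption{Common eigenvector}\label{alg:common}
\begin{algorithmic}[1]
\State Let $\widehat H$ be the average of $H_\alpha$ over
$\lceil CB^4\gamma^{-2}\log2D\rceil$ independent draws of $\alpha$. (This matrix is only
applied to vectors and is never formed.)
\State Run $\lceil CB^2\gamma^{-1}\log2D\rceil$ power iterations for $\widehat H+33B^2I$ from a
random complex unit vector. Call the resulting unit vector $w_0$.
\For{$\lceil5B^2/\gamma\rceil$ independent repetitions}
\State Set $w\gets w_0$.
\State For $t=1,\dots,n$: draw $l$ with probability $\|K_{t,l}w\|^2$ and set
$w\gets K_{t,l}w/\|K_{t,l}w\|$.
\State Add $w$ to the output list.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:common}
Suppose that a unit vector $v$ satisfies
\[
\frac1n\sum_{t=1}^n\|A_tv-\ip{v,A_tv}v\|\le\frac{\gamma^2}{1100\,nB^3}.
\]
With probability at least $0.97$, the output of Algorithm~\ref{alg:common} contains a vector
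$w$ with $\Phi(w)\ge\Phi(v)-2\gamma$. The number of products of $A_t$ or $U_t^{\pm1}$ with a
vector is polynomial in $n$, $B$, $1/\gamma$ and $\log D$.
\end{prop}

The proof is in Section~\ref{sec:pfcommon}. It requires neither an eigenvalue gap nor a bound on
the commutators of the $A_t$.

\section{Decomposition via Common Eigenvector Search}\label{sec:main}

We return to model \eqref{eq:model}. The weights may have either sign. The inputs are $\nT$,
$\varepsilon$ and $r$; Section~\ref{sec:rank} removes the need for $r$.

\begin{assume}[Signal-to-Noise Ratio]\label{ass}
For a sufficiently large $c_0=c_0(k)$,
\[
\hn{\tE}+L\varepsilon\le\frac{\lambda_{\min}}{c_0L^{5/2}}.
\]
\end{assume}

As a condition on $\hn{\tE}$ this is optimal up to logarithms, since the noise
$-\lambda_iu_i^{\otimes k}$ erases a factor and has half-contracted norm $|\lambda_i|$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} extracts one factor per iteration from a residual tensor $\tR$. Its
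parameters are
\[
\delta=\frac1{100k},\quad \gamma=\frac{\delta}{400k^2},\quad
n=\Big\lceil\frac{200\log2D}{\gamma^2}\Big\rceil,\quad B=\sqrt{8\log(200nD)},\quad
\nu=1+\Big\lceil\log_2\log_2\frac{\|\nT\|}{\varepsilon}\Big\rceil.
\]
In particular $n=O(L)$ and $B=O(\sqrt L)$. We now describe the steps.

\medskip\noindent{\bf Filtering.}
Let $f(t)=(2t/(1+t^2))^{2q}$, so that $0\le f\le1$ and $f(1)=1$. Fix an integer $q=q(k)$ and
then $\gamma_1=\gamma_1(k)\in(0,\gamma)$ such that
\begin{equation}\label{eq:f}
tf(t)\le1+\gamma\ \text{ for all }t\ge0,\qquad
tf(t)^2\ge1-\gamma\ \text{ for }|t-1|\le2\gamma_1.
\end{equation}
The first condition holds for large $q$, because $tf(t)\le2(2t/(1+t^2))^{2q-1}$ tends to zero
uniformly on $t\ge1+\gamma$. The second follows by continuity. A \emph{scale} is any of the
$O(L)$ numbers
\[
\ell=\frac{\|\tR\|}{2\sqrt D}(1+\gamma_1)^j\le2\|\tR\|,\qquad j=0,1,2,\dots
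\]
Given a scale, form \eqref{eq:slices} for $\tR/\ell$ and set
\[
F=f(\Sigma),\qquad N(y)=FM(y)F,\qquad N_a=N(e_a),\qquad
\varphi(w)=\big(\ip{w,N_aw}\big)_a\in\bbR^{d^s}.
\]

\medskip\noindent{\bf Search.}
A \emph{trial} at a given scale draws independent standard Gaussian vectors
$g_1,\dots,g_n\in\bbR^{d^s}$ and runs Algorithm~\ref{alg:common} on $A_t=N(g_t)$. For each
output $w$ with $\varphi(w)\ne0$, it reshapes $\varphi(w)/\|\varphi(w)\|$ into a
$d\times d^{s-1}$ matrix $Y$ and uses (F3) to find a unit \emph{candidate} $x\in\bbR^d$ with
\begin{equation}\label{eq:cand}
\|Y^Tx\|^2\ge\sn{Y}^2-\gamma.
\end{equation}
The routine $\textsc{Search}(\tR)$ runs $\lceil11\log_2d\rceil$ trials at every scale. Among the
candidates and one fixed unit vector, it returns the one with the largest $|\tR[x^k]|$.
Section~\ref{sec:pfsearch} explains how to apply $F$ and $U_t$ in nearly linear time.

\medskip\noindent{\bf Post-Processing.}
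The result of the search is refined by $\nu$ tensor power iterations.

\medskip\noindent{\bf Deflation.}
Errors in different estimates may point in the same direction and add up. To prevent this, we
\emph{balance} a block $X$ of estimates before subtracting it. Let $\mathcal K$ be the convex
set of matrices whose $j$th column is within $4\varepsilon/|\widehat\lambda_j|$ of
$\widehat u_j$, for $j\in X$. Start with $V=(\widehat u_j)_{j\in X}$ and repeat the following at
most $d$ times. Use (F3) to find a unit $x$ with $\|V^Tx\|\ge\frac23\sn{V}$. If $\|V^Tx\|\le2$,
stop. Otherwise put $z=V^Tx/\|V^Tx\|$ and replace $V$ by the Euclidean projection of $V-xz^T$
onto $\mathcal K$. The final columns are called $\bar u_j$. This takes time $O(d^4L)$.

\begin{algorithm}[ht]
\caption{Decomposition}\label{alg:main}
\begin{algorithmic}[1]
\State $\tR\gets\nT$.
\For{$i=1,\dots,r$}
\State $x\gets\textsc{Search}(\tR)$.
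\State Repeat $\nu$ times: $x\gets\tR[x^{k-1}]/\|\tR[x^{k-1}]\|$.
\State $\widehat u_i\gets x$ and $\widehat\lambda_i\gets\tR[x^k]$.
\State Let $b$ be the largest power of two dividing $i$, or $b=r$ if $i=r$.
\State Balance the block $\{i-b+1,\dots,i\}$, and update these terms in
$\tR=\nT-\sum_{j\le i}\widehat\lambda_j\bar u_j^{\otimes k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

We first study one search. Its input has the form
\begin{equation}\label{eq:res}
\tR=\sum_{i\in\mathcal I}\lambda_iu_i^{\otimes k}+\tE',\qquad
\Lambda=\max_{i\in\mathcal I}|\lambda_i|,\qquad \hn{\tE'}\le\frac{\Lambda}{c_1L^{5/2}},
\end{equation}
where $\mathcal I\neq\emptyset$, $\tE'$ is symmetric, and $c_1=c_1(k)$ is sufficiently large. By
\eqref{eq:norms}, $\Lambda/2\le\|\tR\|\le2\sqrt D\Lambda$. Hence some scale satisfies
$1\le\Lambda/\ell\le1+\gamma_1$. The next three lemmas refer to this scale. In them,
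$\eta=\hn{\tE'}/\ell\le2/(c_1L^{5/2})$, and $v=u_i^{\otimes m}$ for an index $i\in\mathcal I$
with $|\lambda_i|=\Lambda$.

Filtering makes the slices bounded while preserving their common eigenvector.

\begin{lem}[Filtering]\label{lem:filter}
We have $\sum_aN_a^2\preceq(1+\gamma)^2I$, $\|\varphi(v)\|\ge1-2\gamma$, and
$\sum_a\|N_av-\varphi_a(v)v\|^2\le C\eta^2$.
\end{lem}

Once the slices are bounded, $O(L)$ random combinations can stand in for all of them.

\begin{lem}[Random Slices]\label{lem:sketch}
With probability at least $0.95$, all of the following hold:
\begin{enumerate}
\item[(a)] $\sn{A_t}\le B$ and $\|g_t\|^2\le100nd^s$ for all $t$;
\item[(b)] $\Phi(v)\ge(1-3\gamma)^2$;
\item[(c)] $\frac1n\sum_t\|A_tv-\ip{v,A_tv}v\|\le C\eta$;
\item[(d)] every unit $w\in\bbC^D$ with $\Phi(w)>(1-5\gamma)^2$ has
$\|\varphi(w)\|\ge1-6\gamma$.
\end{enumerate}
\end{lem}

The symmetry of the tensor rules out spurious solutions created by the noise.

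\begin{lem}[Extraction]\label{lem:extract}
If $w\in\bbC^D$ is a unit vector with $\|\varphi(w)\|\ge1-6\gamma$, then every unit $x$
satisfying \eqref{eq:cand} has $|\tR[x^k]|\ge(1-\delta)\Lambda$.
\end{lem}

\begin{thm}[One Factor]\label{thm:search}
Under \eqref{eq:res}, $\textsc{Search}(\tR)$ can be implemented in time $\widetilde O(d^k)$ so
that, with probability at least $1-d^{-11}$, its output satisfies
$|\tR[x^k]|\ge(1-\delta)\Lambda$.
\end{thm}

Write $\rho=\varepsilon/\lambda_{\min}$. Subtracting a balanced block adds little noise, and
still less near the factors that remain.

\begin{lem}[Deflation]\label{lem:deflate}
Under Assumption~\ref{ass}, suppose $\|\widehat u_j-u_j\|\le2\varepsilon/|\lambda_j|$ and
$|\widehat\lambda_j-\lambda_j|\le2\varepsilon$ for all $j\in X$. Balance $X$ and put
$\Delta=\sum_{j\in X}(\lambda_ju_j^{\otimes k}-\widehat\lambda_j\bar u_j^{\otimes k})$. Then:
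\begin{enumerate}
\item[(a)] $\hn{\Delta}\le C\varepsilon$;
\item[(b)] if $i\notin X$, $\|x\|=1$ and $\theta=\sin\angle(x,u_i)$, then
$\|\Delta[x^{k-1}]\|\le C(\theta+\rho)\varepsilon$;
\item[(c)] if $\rho\le1/(2\sqrt d)$, then $\bar u_j=\widehat u_j$ for all $j\in X$.
\end{enumerate}
\end{lem}

Combining these results by induction gives our main theorem.

\begin{thm}\label{thm:main}
Let $k\ge5$, and let $\nT$ follow model \eqref{eq:model} and Assumption~\ref{ass}.
Algorithm~\ref{alg:main} runs in time $\widetilde O(rd^k)+O(\nu rd^k)$. With probability at
least $1-d^{-10}$, there is a permutation $\pi$ of $\{1,\dots,r\}$ such that, for all $i$,
\begin{equation}\label{eq:loss}
\Loss(\widehat u_i,u_{\pi(i)})\le(1+CL\rho)\frac{\varepsilon}{|\lambda_{\pi(i)}|}
\le\frac{2\varepsilon}{|\lambda_{\pi(i)}|},\qquad
\Loss(\widehat\lambda_i,\lambda_{\pi(i)})\le(1+CL\rho)\varepsilon\le2\varepsilon,
\end{equation}
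and
\begin{equation}\label{eq:total}
\Big\|\nT-\sum_{i=1}^r\widehat\lambda_i\bar u_i^{\otimes k}\Big\|_\sigma\le C\varepsilon.
\end{equation}
In particular, these conclusions hold, with $\bar u_i=\widehat u_i$, for every symmetric $\tE$
such that
\begin{equation}\label{eq:snr}
\sn{\tE}\le\varepsilon\le
\frac{\lambda_{\min}}{2c_0\,d^{\lfloor k/2\rfloor/2}\log^{5/2}(2d)}.
\end{equation}
\end{thm}

\subsection{Unknown Number of Factors}\label{sec:rank}

Let $C_*$ be the constant in \eqref{eq:total}. If $r$ is unknown, use the power-of-two rule in
line 6 throughout, and stop once $\tR=0$ or the search returns $x$ with
$|\tR[x^k]|\le2C_*L\varepsilon$. Then balance all the estimates together. This finds $r$ on the
event that the first $r$ searches succeed. While a factor remains, the search gives
$|\tR[x^k]|\ge\lambda_{\min}/2>2C_*L\varepsilon$. Once none remains, $\tR$ is the sum of $\tE$
and at most $2L$ block errors, so $\sn{\tR}\le2C_*L\varepsilon$ by Lemma~\ref{lem:deflate}(a).

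\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:common}}\label{sec:pfcommon}

\emph{Step 1: the quadratic form is large at $v$.}
Let $\theta_t=\ip{v,A_tv}$ and $\beta=\frac J{2B}\sum_t\|A_tv-\theta_tv\|$. Since
$J\le129B^2/\gamma$, the hypothesis gives $\beta\le\gamma/(16B^2)$. By the spectral theorem,
\[
\|U_tv-e^{\mathrm i\theta_t/(2B)}v\|\le\|A_tv-\theta_tv\|/(2B).
\]
Consider any product in which $U_t$ occurs $b_t\le J$ times for each $t$. By telescoping, it
maps $v$ to within $\beta$ of $\exp(\mathrm i\sum_tb_t\theta_t/(2B))v$, whatever the order of
its factors. Therefore $\|R_{t,\alpha}v\|\le2\beta$ unless $\alpha_t=J-1$. The latter event has
probability $1/J$, and on it $\|R_{t,\alpha}v\|\le2$. Also
$\|A_tW_\alpha v\|^2\ge\|A_tv\|^2-2B^2\beta\ge\theta_t^2-2B^2\beta$. Hence
\begin{equation}\label{eq:complete}
\ip{v,Hv}\ge\Phi(v)-2B^2\beta-32B^2\beta^2-32B^2/J\ge\Phi(v)-\gamma/2.
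\end{equation}

\emph{Step 2: rounding does not decrease the value in expectation.}
Let $w$ be a unit vector, and let $a,a'\in[-B,B]$ be independent draws from the spectral measure
of $A_t$ at $w$. Since $|e^{\mathrm ix}-1|^2\ge x^2/2$ for $|x|\le1$, every $\zeta\in\bbC$
satisfies
\begin{equation}\label{eq:var}
\|A_tw\|^2-\ip{w,A_tw}^2=\tfrac12\bbE(a-a')^2
\le4B^2\,\bbE\big|e^{\frac{\mathrm ia}{2B}}-e^{\frac{\mathrm ia'}{2B}}\big|^2
\le8B^2\|(U_t-\zeta)w\|^2.
\end{equation}
For $j\in\mathbb Z_J^n$, put
\[
z_j=K_{n,j_n}\cdots K_{1,j_1}w_0=\bbE_\alpha\,\omega^{-\ip{j,\alpha}}W_\alpha w_0.
\]
One repetition of the loop outputs $z_j/\|z_j\|$ with probability $\|z_j\|^2$. The function
$\alpha\mapsto A_tW_\alpha w_0$ has Fourier coefficients $A_tz_j$, and
$\alpha\mapsto R_{t,\alpha}w_0$ has Fourier coefficients $(U_t-\omega^{j_t})z_j$. Apply
\eqref{eq:var} with $\zeta=\omega^{j_t}$, and then Parseval's identity. Given $w_0$, the output
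$w$ satisfies
\begin{equation}\label{eq:sound}
\bbE\,\Phi(w)\ge\frac1n\sum_t\sum_j\Big(\|A_tz_j\|^2-8B^2\|(U_t-\omega^{j_t})z_j\|^2\Big)
=\ip{w_0,Hw_0}.
\end{equation}

\emph{Step 3: conclusion.}
By (F1), $\sn{\widehat H-H}\le\gamma/8$ with probability at least $0.99$. We have
$I\preceq\widehat H+33B^2I\preceq34B^2I$. By (F3), with probability at least $0.99$,
$\ip{w_0,\widehat Hw_0}$ is within $\gamma/4$ of the top eigenvalue of $\widehat H$. On these
events, \eqref{eq:complete} and \eqref{eq:sound} give $\bbE\Phi(w)\ge\Phi(v)-\gamma$. As
$0\le\Phi\le B^2$, each repetition achieves $\Phi(w)\ge\Phi(v)-2\gamma$ with probability at
least $\gamma/B^2$. All repetitions fail with probability at most $e^{-5}<0.01$. Finally,
applying $H_\alpha$ takes $O(n^2J)$ matrix--vector products, and one repetition takes
$O(nJ^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

Rescale so that $\ell=1$. Since $F^2\preceq I$, \eqref{eq:f} gives
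$\sum_aN_a^2\preceq F\Sigma^2F\preceq(1+\gamma)^2I$.

Let $y=\operatorname{sign}(\lambda_i)u_i^{\otimes s}$ and $\mu=\ip{v,M(y)v}$. As in
\eqref{eq:eigen}, $\|\bM v-\Lambda\,y\otimes v\|\le\eta$. Projecting onto $y\otimes v$ yields
\[
|\mu-\Lambda|\le\eta,\qquad \|\bM v-\mu\,y\otimes v\|\le\eta,\qquad
\|\Sigma v\|^2=\|\bM v\|^2\le\mu^2+\eta^2.
\]
For large $c_1$ we have $\eta\le\gamma_1$, so $|\mu-1|\le2\gamma_1$. By Cauchy--Schwarz,
$\|M(y)w\|\le\|\bM w\|$ for all $w$; that is, $M(y)^2\preceq\Sigma^2$. The square root is
operator monotone, so $M(y)\preceq|M(y)|\preceq\Sigma$. Thus $\ip{v,\Sigma v}\ge\mu$, and
\[
\|(\Sigma-\mu)v\|^2\le(\mu^2+\eta^2)-2\mu^2+\mu^2=\eta^2.
\]
The function $f$ is bounded and Lipschitz, and $\mu\le2$. Treating $t\le4$ and $t>4$ separately
shows that $(1+t)|f(t)-f(\mu)|\le C|t-\mu|$ for all $t\ge0$. Therefore $z=Fv-f(\mu)v$ satisfies
both $\|z\|\le C\eta$ and $\|\bM z\|=\|\Sigma z\|\le C\eta$. It follows that
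\begin{align*}
\sum_ae_a\otimes N_av&=(I\otimes F)\big(f(\mu)\bM v+\bM z\big)\\
&=\mu f(\mu)\,y\otimes Fv+O(\eta)=\mu f(\mu)^2\,y\otimes v+O(\eta).
\end{align*}
The orthogonal projection of the left side onto $\bbR^{d^s}\otimes v$ is $\varphi(v)\otimes v$.
This proves the third claim. By \eqref{eq:f}, it also gives
$\|\varphi(v)\|\ge1-\gamma-C\eta\ge1-2\gamma$ for large $c_1$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

The two parts of (a) each fail with probability at most $0.01$. The first follows from
Lemma~\ref{lem:filter}, (F1) and a union bound, and the second from Markov's inequality for
$\sum_t\|g_t\|^2$.

Let $G$ have rows $g_t^T$, so that $n\Phi(w)=\|G\varphi(w)\|^2$. Then
$n\Phi(v)/\|\varphi(v)\|^2$ is chi-squared with $n$ degrees of freedom. By Chebyshev's
inequality it is below $(1-\gamma)n$ with probability at most $2/(\gamma^2n)\le0.01$. Together
with $\|\varphi(v)\|\ge1-2\gamma$, this gives (b).

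Next, $\bbE\|A_tv-\ip{v,A_tv}v\|^2=\sum_a\|N_av-\varphi_a(v)v\|^2\le C\eta^2$. So (c) holds with
probability at least $0.99$, by Markov's inequality.

For (d), let $\Omega$ be the set of vectors $\varphi(w)$, with $\|w\|=1$, that have norm below
$1-6\gamma$. We may assume it is non-empty. Since $|\ip{g,\varphi(w)}|\le\sn{N(g)}$, facts (F1)
and (F2) show that, with probability at least $0.99$,
\[
\sup_{y\in\Omega}\|Gy\|\le(1-6\gamma)\sqrt n+2\sqrt{2\log2D}+4\le(1-5\gamma)\sqrt n.
\]
This is (d). \qed

\subsection{Proof of Lemma~\ref{lem:extract}}

Rescale so that $\ell=1$; then $\Lambda\le1+\gamma$ and $\eta\le\gamma$. Let
$y=\varphi(w)/\|\varphi(w)\|$. The real symmetric matrix $N(y)$ has
$\ip{w,N(y)w}\ge1-6\gamma$, so a real unit vector $w'$ has the same property. Put
\[
b=Fw',\qquad \tX=\bM b,\qquad \tZ=y\otimes b/\|b\|.
\]
Then $\|b\|\le1$, $\|\tX\|\le1+\gamma$ by \eqref{eq:f}, and
$\ip{\tX,\tZ}=\ip{w',N(y)w'}/\|b\|\ge1-6\gamma$. Hence $\|\tX\|\ge1-6\gamma$ and
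$\|\tX-\tZ\|\le4\sqrt\gamma$.

The tensor $\tX$ is symmetric. Let $\tZ'$ be $\tZ$ with modes $1$ and $s+1$ exchanged. Then
$\|\tZ-\tZ'\|\le8\sqrt\gamma$. If $Z$ is the $d\times d^{m-1}$ reshaping of $b/\|b\|$, we obtain
\[
1-32\gamma\le\ip{\tZ,\tZ'}=\Tr(YY^TZZ^T)\le\sn{Y}^2.
\]
Let $\Pi_l$ apply $I-xx^T$ to mode $l$. By \eqref{eq:cand},
$\|\Pi_1\tZ\|^2=1-\|Y^Tx\|^2\le33\gamma$, so $\|\Pi_1\tX\|\le10\sqrt\gamma$. By symmetry the
same bound holds for every $\Pi_l\tX$. The $\Pi_l$ are commuting projections, so
$I-\prod_l(I-\Pi_l)\preceq\sum_l\Pi_l$. Therefore
\[
\ip{\tX,x^{\otimes(m+s)}}^2\ge\|\tX\|^2-100k\gamma\ge1-103k\gamma.
\]
On the other hand,
\[
\ip{\tX,x^{\otimes(m+s)}}=\sum_{i\in\mathcal I}\lambda_i\ip{u_i,x}^{m+s}\ip{u_i^{\otimes m},b}
+\ip{\tE'[x^m],x^{\otimes s}\otimes b}.
\]
By Cauchy--Schwarz and orthonormality, the right side has absolute value at most
$\max_i|\lambda_i\ip{u_i,x}|+\eta$. So some $i$ has $|\lambda_i\ip{u_i,x}|\ge1-104k\gamma$, and
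consequently $|\ip{u_i,x}|\ge1-105k\gamma$. The other factors contribute at most
$\Lambda(1-\ip{u_i,x}^2)\le420k\gamma$ to $|\tR[x^k]|$. Thus
\[
|\tR[x^k]|\ge(1-105k\gamma)^k-420k\gamma-\gamma\ge1-200k^2\gamma=1-\delta/2
\ge(1-\delta)\Lambda.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:search}}\label{sec:pfsearch}

\emph{Correctness with exact products.}
Consider a trial at the scale chosen after \eqref{eq:res}, on the event of
Lemma~\ref{lem:sketch}. Since $nB^3=O(L^{5/2})$, part (c) verifies the hypothesis of
Proposition~\ref{prop:common} when $c_1$ is large. With probability at least $0.97$, some output
$w$ then has
\[
\Phi(w)\ge(1-3\gamma)^2-2\gamma>(1-5\gamma)^2.
\]
By part (d) and Lemma~\ref{lem:extract}, its candidate has $|\tR[x^k]|\ge(1-\delta)\Lambda$. So
the trial succeeds with probability at least $0.9$.

\medskip\noindent\emph{Applying the filter.}
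Let $S=I+\bM^T\bM$. Then $F=(4S^{-1}(I-S^{-1}))^q$, so it suffices to solve systems $Sz=b$. We
treat real and imaginary parts separately. The condition number of $S$ may be large, but at
every scale
\[
S\succeq I,\qquad \Tr S=D+\|\tR\|^2/\ell^2\le5D.
\]
We use randomized coordinate descent \cite{LL}. Start at $z=0$. In each step, choose $j$ with
probability $S_{jj}/\Tr S$ and add $(b-Sz)_j/S_{jj}$ to $z_j$. With $e=z-S^{-1}b$, this lowers
$e^TSe$ by $(Se)_j^2/S_{jj}$. The expected decrease is $\|Se\|^2/\Tr S\ge e^TSe/(5D)$.
Initially $e^TSe\le\|b\|^2$. By Markov's inequality, after $\lceil15D\log(1/\xi)\rceil$ steps we
have $\|e\|\le\xi\|b\|$ with probability at least $1-\xi$. If $\bM z$ is maintained, a step
reads one column of $\bM$ and costs $O(d^{k-m})$. A solve therefore costs $O(d^k\log(1/\xi))$.

\medskip\noindent\emph{Effect of inexact products.}
Call a quantity \emph{moderate} if it is at most $\exp(\widetilde O(1))$. Work on event (a) of
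Lemma~\ref{lem:sketch}. Each $M(g_t)$ is formed in time $O(d^k)$ and has moderate norm, at most
$2\sqrt D\|g_t\|$. Since $\sn{A_t/(2B)}\le1/2$, a Taylor polynomial of degree $O(\log(1/\xi))$
approximates $U_t^{\pm1}$ within $\xi$. Consequently, whenever $1/\xi$ is moderate, we can apply
$F$, $A_t$ or $U_t^{\pm1}$ to a vector $b$ in time $\widetilde O(d^k)$, with error at most
$\xi\|b\|$ and failure probability at most $\xi$.

Postpone all normalizations in Algorithm~\ref{alg:common}. For given random choices, each vector
then arises from the unit starting vector by $\widetilde O(1)$ linear operations of moderate
norm. Its error is thus at most a moderate multiple of $\xi$, the multiple being independent of
$\xi$.

The exact vectors that must be normalized have norms with moderate reciprocals. For the power
iterates this follows from $\widehat H+33B^2I\succeq I$. The rounding loop makes
$Q=n\lceil5B^2/\gamma\rceil$ draws in all, each among $J$ branches. With probability at least
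$0.99$ it never takes a branch of conditional probability below $1/(100QJ)$, and then the claim
holds there as well.

Hence the branch probabilities and the vectors $\varphi(w)$ are computed within a moderate
multiple of $\xi$. Choose $1/\xi$ moderate but sufficiently large. The exact and computed trials
can then be coupled so that, with probability at least $0.98$, they take the same branches and
the two matrices $Y$ of a successful output differ by at most $\gamma/8$. A candidate that
satisfies \eqref{eq:cand} with $\gamma/2$ for the computed $Y$ satisfies \eqref{eq:cand} for the
exact $Y$.

Thus an implemented trial succeeds with probability at least $1/2$, and all trials at the chosen
scale fail with probability at most $d^{-11}$. Each $\varphi(w)$ and each $\tR[x^k]$ costs
$\widetilde O(d^k)$. All iteration counts are fixed in advance, and a trial that would divide by
zero is discarded. So the time bound holds at every scale. \qed

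\subsection{Proof of Lemma~\ref{lem:deflate}}

We have $|\lambda_j|/2\le|\widehat\lambda_j|\le2|\lambda_j|$, so $V_0=(u_j)_{j\in X}$ lies in
$\mathcal K$. At an update, $\ip{V-V_0,xz^T}>2-1=1$. Hence
$\|V-xz^T-V_0\|^2<\|V-V_0\|^2-1$, and projection onto $\mathcal K$ does not increase the
distance to $V_0$. Initially $\|V-V_0\|^2\le4d\rho^2<d$, so the stopping test is met within $d$
rounds. At that point
\begin{equation}\label{eq:bessel}
\sn{V}\le3,\qquad \|\bar u_j-u_j\|\le10\varepsilon/|\lambda_j|,\qquad \|\bar u_j\|\le2.
\end{equation}
If $\rho\le1/(2\sqrt d)$, then initially $\sn{V}\le1+2\rho\sqrt d\le2$. This proves (c).

Let $x_1,\dots,x_p$ be unit vectors, where $2\le p<k$. Let $t_j$ be the largest of the numbers
$|\ip{u_j,x_l}|$ and $|\ip{\bar u_j,x_l}|$ over $l\le p$. By \eqref{eq:bessel}, $t_j\le2$ and
$\sum_jt_j^2\le10p$. Write
$\Delta[x_1,\dots,x_p]=\sum_j(a_ju_j^{\otimes(k-p)}+\mathcal B_j)$, where
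\[
a_j=\lambda_j\prod_l\ip{u_j,x_l}-\widehat\lambda_j\prod_l\ip{\bar u_j,x_l},\qquad
\mathcal B_j=\widehat\lambda_j\Big(\prod_l\ip{\bar u_j,x_l}\Big)
\big(u_j^{\otimes(k-p)}-\bar u_j^{\otimes(k-p)}\big).
\]
Telescoping the products and using \eqref{eq:bessel} gives $|a_j|\le C\varepsilon t_j^{p-1}$ and
$\|\mathcal B_j\|\le C\varepsilon t_j^p$.

For (a), take $p=m\ge2$. The tensors $u_j^{\otimes(k-m)}$ are orthonormal, so
\[
\|\Delta[x_1,\dots,x_m]\|\le C\varepsilon\Big(\sum_jt_j^2\Big)^{1/2}+C\varepsilon\sum_jt_j^2
\le C\varepsilon.
\]
For (b), take $p=k-1\ge4$ and all $x_l=x$. Since $u_j\perp u_i$, we have $t_j\le\theta+10\rho$.
Therefore $\|\Delta[x^{k-1}]\|\le C\varepsilon\sum_jt_j^3\le C(\theta+\rho)\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may relabel the factors and replace $(u_j,\lambda_j)$ by $(-u_j,(-1)^k\lambda_j)$. Suppose
inductively that $\|\widehat u_j-u_j\|\le2\varepsilon/|\lambda_j|$ and
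$|\widehat\lambda_j-\lambda_j|\le2\varepsilon$ for all $j<i$. At the start of iteration $i$,
these indices form at most $2L$ balanced blocks, one for each non-zero binary digit of $i-1$. By
Lemma~\ref{lem:deflate}(a),
\[
\tR=\sum_{j\ge i}\lambda_ju_j^{\otimes k}+\tE',\qquad \hn{\tE'}\le\hn{\tE}+CL\varepsilon.
\]
For large $c_0$, this gives \eqref{eq:res} and $\sn{\tE'}\le\delta\Lambda$.

Suppose the search succeeds, with output $x$. Then
$\max_{j\ge i}|\lambda_j\ip{u_j,x}|\ge|\tR[x^k]|-\sn{\tE'}\ge(1-2\delta)\Lambda$. Relabel so
that the maximum is attained at $j=i$. Then $|\lambda_i|\ge(1-2\delta)\Lambda$, and
$\theta=\sin\angle(x,u_i)$ is at most $\theta_*=2\sqrt\delta=1/(5\sqrt k)<1/8$.

Put $a=\varepsilon/|\lambda_i|\le\rho$. For any unit $x$ with $\theta\le\theta_*$,
Lemma~\ref{lem:deflate}(b) gives
\begin{equation}\label{eq:step}
\tR[x^{k-1}]=\lambda_i\ip{u_i,x}^{k-1}u_i+z,\qquad
\|z\|\le\Lambda\theta^{k-1}+\varepsilon+CL(\theta+\rho)\varepsilon.
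\end{equation}
The first term has norm at least $|\lambda_i|(1-k\theta^2)\ge0.96|\lambda_i|>\|z\|$. In general,
$\sin\angle(b+z,b)\le\|z\|/\|b\|$ when $\|z\|<\|b\|$. So the next iterate has sine
\begin{equation}\label{eq:rec}
\theta^+\le\theta^2+a\big(1+CL(\theta+\rho)\big).
\end{equation}
Now $CLa\theta\le\theta^2+C^2L^2\rho\,a$, and $L^2\rho\le1/c_0$ by Assumption~\ref{ass}. For
large $c_0$ we get $\theta^+\le2\theta^2+2a\le\max(4\theta^2,4a)\le\theta_*$. By induction, the
sine after $t$ steps is at most $\max(\frac14\,2^{-2^t},4a)$. Since $|\lambda_i|\le2\|\nT\|$, it
is at most $4a$ after $\nu-1$ steps. One more use of \eqref{eq:rec} gives
$\theta\le(1+CL\rho)a$ for $x=\widehat u_i$.

Choose the sign of $u_i$ so that $\ip{u_i,\widehat u_i}>0$. Then
\[
\|\widehat u_i-u_i\|\le\theta/\sqrt{1-\theta^2}\le(1+CL\rho)a.
\]
Taking the inner product of \eqref{eq:step} with $x=\widehat u_i$ gives
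\[
|\widehat\lambda_i-\lambda_i|\le k|\lambda_i|\theta^2+\|z\|\le(1+CL\rho)\varepsilon.
\]
The constants do not depend on $i$ or $c_0$, so $CL\rho\le1$ for large $c_0$. This closes the
induction and proves \eqref{eq:loss}. Each search uses fresh randomness, so the total failure
probability is at most $rd^{-11}\le d^{-10}$. The last iteration balances all $r$ estimates
together, so Lemma~\ref{lem:deflate}(a) and \eqref{eq:norms} give \eqref{eq:total}.

In each iteration, the search costs $\widetilde O(d^k)$, the power iterations cost $O(\nu d^k)$,
and balancing costs $O(d^4L)$. Over the whole run, each term of $\tR$ is updated $O(L)$ times,
at cost $O(d^k)$ each. This proves the time bound.

Finally, assume \eqref{eq:snr}. Since $L\le d\le d^{\lfloor k/2\rfloor/2}$, \eqref{eq:norms}
gives Assumption~\ref{ass}. Also $\rho\le1/(2\sqrt d)$, so $\bar u_i=\widehat u_i$ by
Lemma~\ref{lem:deflate}(c). \qed

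\section{Conclusion}

For every order $k\ge5$, nearly linear time per factor suffices to decompose an orthogonal
tensor under arbitrary noise at an SNR of $\widetilde O(d^{\lfloor k/2\rfloor/2})$. What matters
is how the noise acts on product vectors, and this can be much smaller than the norm of an
unfolding. The result is asymptotic: the constants and logarithmic factors in the running time
are large, and we have not tested the algorithm numerically. We leave open whether nearly linear
time permits a smaller exponent, in particular for $k=3$ and $k=4$.

\end{document}
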